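\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{The Best Approximation Ratio for Biclustering\\ under the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Biclustering asks for partitions of the rows and of the columns of a matrix
that cut it into nearly constant blocks. The standard approximation algorithm
clusters the two sides separately. Its ratio is a product of two factors, one
for separating the sides and one for clustering each side approximately. We
show that under $L_\infty$-norm the whole product is unavoidable: unless
$\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio is
exactly $4$ for matrices and exactly $2d$ for arrays of order $d$. When there
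are at most polylogarithmically many clusters, the factors no longer multiply.
For this case we give a quasi-polynomial-time algorithm with ratio $2$ for
matrices and $3$ for every higher order, and we show that any smaller ratio is
NP-hard to achieve.
\end{abstract}

\section{Introduction}

In one-way clustering a set of vectors is divided into $K$ groups of similar
vectors. If the cost is the largest diameter of a group, the approximability
of the problem is well understood. The farthest-first algorithm has ratio $2$,
and in general no smaller ratio is possible in polynomial time unless
$\mathrm{P}=\mathrm{NP}$ \cite{Gonzalez85}.

In {\em biclustering} the rows and the columns of a matrix are both
partitioned, and the cost measures how far the resulting blocks are from being
constant. Puolam\"aki, Hanhij\"arvi and Garriga \cite{Puolamaki08} showed that
only a constant factor is lost if the rows and the columns are clustered
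independently and optimally. They also pointed out that an efficient version of
their scheme pays this factor multiplied by the ratio of the one-way algorithm.

One may hope that this product is only a weakness of the scheme. An algorithm
that sees both partitions could try to keep its mistakes on the rows away from
its mistakes on the columns. The NP-hardness of one-way clustering does not
exclude this, since it accounts for just one of the two factors. The goal of
this paper is to settle the question under $L_\infty$-norm, where the cost is
the largest difference between two entries of the same block.

We prove that no polynomial-time algorithm improves on the product unless
$\mathrm{P}=\mathrm{NP}$. The best ratio is $2\cdot2=4$ for matrices and $2d$
for arrays of order $d$. For example, take a matrix of ratings from one to five
that has a biclustering in which every block contains at most two adjacent
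ratings. It is NP-hard even to find a biclustering in which no block contains
both a one and a five. This remains true if the algorithm may use more clusters
by a small polynomial factor.

We also prove that this effect needs many clusters. If there are few, then an
algorithm that treats the sides together reaches, in quasi-polynomial time,
ratio $2$ for matrices and ratio $3$ for arrays of any higher order. Both
values are again optimal. Table~\ref{tab:res} collects the results.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lccc}
\hline
 & one-way & matrices & order $d\ge3$\\
\hline
any number of clusters & $2$ & $4$ & $2d$\\
polylogarithmically many clusters & $2$ & $2$ & $3$\\
\hline
\end{tabular}
\caption{\label{tab:res} The best approximation ratios under $L_\infty$-norm.
Every smaller ratio is NP-hard to achieve. The first row is attained in
polynomial time and the second in quasi-polynomial time. The one-way column is
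classical.}
\end{center}
\end{table}

The lower bound of $4$ is built from copies of the pattern
\[
\begin{pmatrix}0&1&2\\1&2&3\\2&3&4\end{pmatrix}.
\]
Merging two adjacent rows, or two adjacent columns, costs $1$. Merging the two
outer rows costs $2$, and merging the two outer columns as well costs $4$. The
hardness of graph coloring forces outer rows to be merged in some copies and
outer columns in some copies. The main task is to force both to happen in the
{\em same} copy on a negative instance, while on a positive instance no copy
has both its rows and its columns merged. We do this by letting each side
choose where to merge, and by reading the two choices as a strategy in a
two-prover game.

\subsection{Related work}

The problem goes back to Hartigan \cite{Hartigan72}; see \cite{Madeira04} for
its variants and their use in biology. The factors proved in
\cite{Puolamaki08} are $1+\sqrt2$ for 0--1 matrices under $L_1$-norm and $2$
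for real matrices under squared $L_2$-norm. Anagnostopoulos, Dasgupta and Kumar
\cite{Anagnostopoulos12} analyzed the same scheme for $L_p$-norms, and Jegelka,
Sra and Banerjee \cite{Jegelka08} extended it to arrays of order $d$ with a
factor linear in $d$. In each case the factor is multiplied by a one-way ratio.

The closest work is that of Bulteau, Froese, Hartung and Niedermeier
\cite{Bulteau16}, who studied exact algorithms for biclustering under
$L_\infty$-norm. They proved that it is NP-hard to decide whether a matrix with
entries in $\{0,1,2\}$ has a biclustering of cost at most $1$ with three
clusters on each side. This excludes ratios below $2$, and to our knowledge no
better lower bound was known for any order. They also observed that the two
one-way costs add up to an upper bound on the biclustering cost. Our upper
bound $2d$ is just this observation combined with \cite{Gonzalez85}. The new
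results are the lower bounds $2d$ and $3$ and the algorithm for few clusters.

We take two devices from \cite{Bulteau16}: encoding an edge of a graph by the
values $0,1,2$, and enumerating the smallest entries of the optimal blocks.
Graph coloring is also the source of hardness for $L_\infty$ clustering in
\cite{CohenAddad21}. Our reductions start from the known hardness of label
cover \cite{ALMSS98,AS98,Raz98} and of coloring \cite{Feige98,Zuckerman07}, and
they use the inner product in the manner of Chor and Goldreich \cite{Chor88}.
The halving argument in our algorithm adapts Yannakakis's protocol for cliques
and independent sets \cite{Yannakakis91}. Feder and Hell \cite{Feder06} used
similar branching to shorten the lists in constraint satisfaction problems.

\section{Definitions}

Write $[k]=\{1,\ldots,k\}$. The order $d\ge2$ is a constant throughout, and the
constants hidden in $O(\cdot)$ may depend on it. The input is a rational array
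$X$ indexed by $I_1\times\cdots\times I_d$, together with positive integers
$K_1,\ldots,K_d$. We call $t\in[d]$ a {\em mode}, an element of $I_t$ an
{\em index}, and an element of $I_1\times\cdots\times I_d$ a {\em cell}. For
$d=2$ the indices are the rows and the columns. Let $n=\max_t|I_t|$ and
$K=\max_tK_t$.

A {\em clustering} consists of a partition $\mathcal{R}_t$ of each $I_t$ into
at most $K_t$ clusters. Its {\em blocks} are the subarrays $X(R_1,\ldots,R_d)$
with $R_t\in\mathcal{R}_t$. The dissimilarity of a block $Y$ is
$\V(Y)=\max Y-\min Y$, and the cost of the clustering is
\[
L=\max_{R_1\in\mathcal{R}_1,\ldots,R_d\in\mathcal{R}_d}\V(X(R_1,\ldots,R_d)).
\]
Thus $L/2$ is the $L_\infty$ distance from $X$ to the nearest array that is
constant on every block. The smallest cost is denoted by $L^*$. An algorithm
has ratio $\alpha$ if it always returns a clustering with $L\le\alpha L^*$.

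Fixing an index $i\in I_t$ gives a slice of $X$. Let $\delta_t(i,i')$ be the
$L_\infty$ distance between the slices of $i$ and $i'$. The one-way cost $L_t$
of $\mathcal{R}_t$ is the largest $\delta_t$-diameter of its clusters. In this
setting the scheme of \cite{Puolamaki08} takes the following form.

\begin{center}
\begin{tabular}{p{0.9\linewidth}}
\hline
\textbf{Input:} array $X$, integers $K_1,\ldots,K_d$\\[1mm]
For each mode $t$, pick $\min(K_t,|I_t|)$ centers in $I_t$ one at a time, each
as far as possible in $\delta_t$ from the set of earlier ones. Form
$\mathcal{R}_t$ by assigning every index to a nearest center.\\[1mm]
\textbf{Output:} the clustering $\mathcal{R}_1,\ldots,\mathcal{R}_d$\\
\hline
\end{tabular}
\end{center}

\section{Approximation ratios}

Our main result says that this scheme is optimal.

\begin{thm}\label{thm:main}
The scheme has ratio $2d$, and no polynomial-time algorithm has a smaller ratio
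unless $\mathrm{P}=\mathrm{NP}$. More precisely, there is $\gamma=\gamma(d)>0$
such that, given an array with entries in $\{0,1,\ldots,2d\}$ and an integer
$K$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item some clustering with at most $K$ clusters per mode has cost at most $1$;
\item every clustering with at most $n^\gamma K$ clusters per mode has cost
$2d$.
\end{itemize}
\end{thm}

The second result treats small numbers of clusters.

\begin{thm}\label{thm:few}
Let $\alpha=2$ if $d=2$ and $\alpha=3$ if $d\ge3$. There is a deterministic
algorithm with ratio $\alpha$ that uses $\exp(O(K^d\log n+K^2\log^2n))$
arithmetic operations. Achieving any smaller ratio is NP-hard, even when $K$ is
bounded by a suitable absolute constant.
\end{thm}

The lower bounds share two intermediate results. Both reductions start from a
3-CNF formula $\varphi$. We use the PCP theorem and parallel repetition
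\cite{ALMSS98,AS98,Raz98} in the following form. For every $\eta>0$ there are
an integer $\ell$ and a polynomial-time map from $\varphi$ to a bipartite
multigraph with sides $U,U'$ and at least one edge, in which each edge $e$ has
a set $\pi_e\subseteq[\ell]^2$ of allowed pairs of labels. If $\varphi$ is
satisfiable, some labeling of the vertices gives every edge an allowed pair.
Otherwise every labeling does so for at most a fraction $\eta$ of the edges.

The first lemma turns this into a game for $d$ players. Either no two players
ever disagree, or on some choice of questions all pairs disagree.

\begin{lem}\label{lem:game}
There is an integer $A=A(d)$ with the following property. From $\varphi$ one
can compute in polynomial time nonempty sets $Q_1,\ldots,Q_d$ and, for all
$t<u$, a relation between $Q_t\times[A]$ and $Q_u\times[A]$, called
{\em clashing}, such that:
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, there are maps $\sigma_t:Q_t\to[A]$ for
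which $(q,\sigma_t(q))$ never clashes with $(q',\sigma_u(q'))$.
\item[(b)] If $\varphi$ is unsatisfiable, then for all maps
$\sigma_t:Q_t\to[A]$ there are $q_t\in Q_t$, $t\in[d]$, such that every two of
the pairs $(q_t,\sigma_t(q_t))$ clash.
\end{enumerate}
\end{lem}

\begin{proof}
Take the multigraph above with $\eta=1/d^2$. Let $Q_t$ consist of all tuples
$q=(q[u])_{u\ne t}$ with $q[u]\in U$ for $u>t$ and $q[u]\in U'$ for $u<t$. Put
$A=\ell^{d-1}$, and in mode $t$ regard $a\in[A]$ as a tuple of labels
$(a[u])_{u\ne t}$. For $t<u$, let $(q,a)\in Q_t\times[A]$ clash with
$(q',a')\in Q_u\times[A]$ if some edge $e$ joins $q[u]$ to $q'[t]$ and
$(a[u],a'[t])\notin\pi_e$. Applying a satisfying labeling to every component
gives (a).

For (b), choose an independent uniformly random edge $e_{tu}$ for each $t<u$,
and let $q_t[u]$ and $q_u[t]$ be its ends. This defines $q_1,\ldots,q_d$. Fix
$t<u$ and condition on all the edges other than $e_{tu}$. The label
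$\sigma_t(q_t)[u]$ is now a function of $q_t[u]$ alone, and $\sigma_u(q_u)[t]$
is a function of $q_u[t]$ alone. These two functions form a labeling of the
multigraph. Hence the pairs of modes $t$ and $u$ clash with probability at
least $1-\eta$. As $\binom d2\eta<1$, with positive probability all of them
clash.
\end{proof}

We next describe the indices used in both reductions. Let $\Omega$ be a finite
set and let $F$ be a nonempty set of ordered pairs of distinct elements of
$\Omega$; both will be chosen later. A {\em test} is a triple $(a,v,w)$ with
$a\in[A]$ and $(v,w)\in F$. Let $T$ be the set of tests. Choose a prime $p$
with $(2|T|)^d<p\le2(2|T|)^d$ and a map $\tau$ from $\F_p$ onto $T^d$. Put
$S=\F_p^4$. The {\em ordinary} indices of mode $t$ are the triples
\[
(s,q,x)\in S\times Q_t\times\Omega^A .
\]
Their number is polynomial in $|\Omega|$ and the size of $\varphi$. An ordinary
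cell $(s_t,q_t,x^t)_{t\in[d]}$ carries one test for each mode, given by
\begin{equation}\label{eq:tests}
(a_t,v_t,w_t)_{t\in[d]}=\tau(\langle s_1,s_2\rangle),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the standard inner product. The cell is
{\em active} if every two of the pairs $(q_t,a_t)$ clash. It is {\em low} if it
is active and $x^t_{a_t}=v_t$ for all $t$. It is {\em high} if it is active and
$x^t_{a_t}=w_t$ for all $t$.

Given a clustering, we say that $(s,q)\in S\times Q_t$ {\em fails} the test
$(a,v,w)$ if some cluster of mode $t$ contains indices $(s,q,x)$ and $(s,q,y)$
with $x_a=v$ and $y_a=w$. The second lemma says that frequent failures in the
separate modes must meet in one block.

\begin{lem}\label{lem:meet}
Let $\varphi$ be unsatisfiable. Suppose that for every $t$ and every $q\in Q_t$
there are at least $|S|/2$ elements $s\in S$ such that $(s,q)$ fails some test.
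Then some block contains both a low cell and a high cell.
\end{lem}

\begin{proof}
For each $t$ and $q\in Q_t$, choose a test $\theta_t(q)$ that $(s,q)$ fails for
at least $|S|/(2|T|)$ elements $s$. Let $\sigma_t(q)\in[A]$ be its first
component. Apply Lemma~\ref{lem:game}(b) to these maps to get
$q_1,\ldots,q_d$. Write $\theta_t(q_t)=(a_t,v_t,w_t)$, so that every two of the
pairs $(q_t,a_t)$ clash. Let $S_t$ be the set of $s$ for which $(s,q_t)$ fails
this test. Then $|S_t|\ge p^4/(2|T|)>p^3$. Choose $z\in\F_p$ with
$\tau(z)=(a_t,v_t,w_t)_{t\in[d]}$.

Let $\omega$ be a primitive $p$th root of unity. The number of pairs
$(s,s')\in S_1\times S_2$ with $\langle s,s'\rangle=z$ is
\[
\frac1p\sum_{\xi\in\F_p}\omega^{-\xi z}
\sum_{s\in S_1}\sum_{s'\in S_2}\omega^{\xi\langle s,s'\rangle}.
\]
For $\xi\ne0$ the $S\times S$ matrix $(\omega^{\xi\langle s,s'\rangle})$ has
orthogonal rows of length $p^2$, so the double sum has absolute value at most
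$p^2\sqrt{|S_1||S_2|}$. The number of pairs is therefore at least
\[
|S_1||S_2|/p-p^2\sqrt{|S_1||S_2|}>0 .
\]

Take such a pair $(s_1,s_2)$, and any $s_t\in S_t$ for $t\ge3$. In each mode
there are indices $(s_t,q_t,x^t)$ and $(s_t,q_t,y^t)$ in a common cluster with
$x^t_{a_t}=v_t$ and $y^t_{a_t}=w_t$. The cell $(s_t,q_t,x^t)_t$ is low, the
cell $(s_t,q_t,y^t)_t$ is high, and they lie in the same block.
\end{proof}

We also need a way to keep certain indices apart. Suppose that the ordinary
indices of each mode are partitioned into {\em zones}, and let $\Delta>0$. For
each zone of mode $t$ we add a new index, its {\em marker}, to mode $t+1$ (to
mode $1$ if $t=d$). Consider a cell that contains exactly one marker, belonging
to a zone of mode $t$. It gets the value $\Delta$ if its index in mode $t$ lies
in that zone, and $0$ otherwise. Cells with two or more markers get the value
$0$. The markers have two properties.
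\begin{enumerate}
\item[(M1)] In a clustering of cost less than $\Delta$, no cluster meets two
zones.
\item[(M2)] If each marker is a cluster by itself and every other cluster lies
inside a zone, then every block that involves a marker is constant.
\end{enumerate}
The second is immediate from the definition. For the first, take two indices
from different zones of one mode. Complete both to cells with the marker of the
first zone and the same ordinary indices in the remaining modes. The two cells
have the values $\Delta$ and $0$.

Theorem~\ref{thm:main} is proven in Section~\ref{sec:many} and
Theorem~\ref{thm:few} in Section~\ref{sec:few}.

\subsection{Any number of clusters}\label{sec:many}

\paragraph{Upper bound.}
Two indices in the same cluster of an optimal clustering are at distance at
most $L^*$. Suppose that some index of mode $t$ were farther than $L^*$ from
all the centers chosen by the scheme. Together with the centers it would give
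$K_t+1$ indices at pairwise distances greater than $L^*$, which is impossible.
Hence $L_t\le2L^*$. One can move between any two cells of a block by changing
one index at a time, so $L\le L_1+\cdots+L_d\le2dL^*$.

\paragraph{The graph.}
For the lower bound we use Zuckerman's derandomization \cite{Zuckerman07} of a
theorem of Feige and Kilian \cite{Feige98}. For every $\varepsilon>0$ there is
a polynomial-time map from $\varphi$ to a graph, say on $m$ vertices, whose
chromatic number $\chi$ is at most $m^\varepsilon$ if $\varphi$ is satisfiable
and at least $m^{1-\varepsilon}$ otherwise. We need the following consequence.

\begin{lem}\label{lem:graph}
Fix $0<\varepsilon<1/2$. Given $\varphi$ and an integer $m_0$, one can compute,
in time polynomial in $m_0$ and the size of $\varphi$, a graph $H$ on a set
$\Omega$ of $m\ge m_0$ vertices with these properties. If $\varphi$ is
satisfiable, then $\chi(H)\le m^\varepsilon$. Otherwise there is a nonempty
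$\Omega'\subseteq\Omega$ whose independent subsets all have at most
$|\Omega'|/m^{1-\varepsilon}$ elements.
\end{lem}

\begin{proof}
Apply the quoted theorem with $\varepsilon/2$. We may assume that $m$ exceeds
any given constant. Indeed, otherwise we can decide $\varphi$ by computing
$\chi$, and output an empty or a complete graph.

Let $\rho$ be the largest ratio between the size of a nonempty vertex set and
the size of its largest independent subset. Repeatedly removing a largest
independent set shows that $\chi\le1+\rho\ln m$. So in the unsatisfiable case
$\rho\ge m^{1-\varepsilon}$, which gives $\Omega'$.

To reach $m_0$ vertices, pass to the graph on $j$-tuples of vertices in which
two tuples are adjacent if they are adjacent in some coordinate. Take the least
$j\ge1$ with $m^j\ge m_0$. Coloring each coordinate separately uses $\chi^j$
colors. An independent subset of $(\Omega')^j$ lies in a product of independent
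subsets of $\Omega'$. Both properties are therefore preserved.
\end{proof}

\paragraph{The array.}
Take $A$ and $Q_1,\ldots,Q_d$ from Lemma~\ref{lem:game}. Apply
Lemma~\ref{lem:graph} with
\[
\varepsilon=\frac1{2A+4},\qquad
m_0=\max\bigl(256,\ \max_t|Q_t|^{2A+4}\bigr),
\]
and put $k=\lfloor m^\varepsilon\rfloor$. Then $|Q_t|\le k$ for all $t$. We may
assume that $H$ has an edge, since otherwise $\varphi$ is satisfiable. Let $F$
be the set of ordered pairs of adjacent vertices, and form the ordinary indices
from $\Omega$ and $F$.

An inactive ordinary cell gets the value $0$. An active cell $(s_t,q_t,x^t)_t$
with the tests (\ref{eq:tests}) gets the value
\begin{equation}\label{eq:entry}
h_1+\cdots+h_d,\qquad\text{where}\quad
h_t=\begin{cases}
0&\text{if }x^t_{a_t}=v_t,\\
2&\text{if }x^t_{a_t}=w_t,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
In particular, low cells have the value $0$ and high cells the value $2d$. In
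mode $t$ there is one zone for each pair $(s,q)$, consisting of the $m^A$
indices $(s,q,x)$. We add the markers with $\Delta=2d$ and set
\[
K=2|S|k^2m^{A-1}.
\]
The construction takes polynomial time. Since $|T|\le Am^2$ and $k\le m$, we
have $n\le m^c$ for a constant $c=c(d)$. Put $\gamma=1/(4c)$, so that
$n^\gamma\le m^{1/4}$.

\paragraph{The satisfiable case.}
Fix a proper coloring of $H$ with at most $k$ colors, and maps $\sigma_t$ as in
Lemma~\ref{lem:game}(a). Make each marker a cluster by itself. Within the zone
$(s,q)$ of mode $t$, put $x$ and $y$ in the same cluster if they have the same
color in coordinate $\sigma_t(q)$ and are equal in all other coordinates. Each
mode has at most $|S|k\cdot km^{A-1}+|S|k\le K$ clusters.

By (M2) it suffices to consider a block of ordinary cells. All $s_t$ and $q_t$
are constant on the block. Hence so are the tests, and the cells are either all
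inactive or all active. In the first case the block is constant.

In the second case, Lemma~\ref{lem:game}(a) shows that $a_t=\sigma_t(q_t)$ for
at most one mode $t$. In every other mode $x^t_{a_t}$ is constant on the block,
and so is $h_t$. In the exceptional mode $x^t_{a_t}$ stays within one color
class, which cannot contain both of the adjacent vertices $v_t$ and $w_t$. Thus
$h_t$ stays within $\{0,1\}$ or within $\{1,2\}$. By (\ref{eq:entry}), the cost
is at most $1$.

\paragraph{The unsatisfiable case.}
Suppose that a clustering with at most $m^{1/4}K$ clusters per mode has cost
less than $2d$. Consider a zone $(s,q)$ that fails no test, and the indices
$(s,q,x)$ that lie in any one cluster. For each $a\in[A]$, their coordinates
$x_a$ form an independent set of $H$. The cluster therefore contains at most
$(|\Omega'|/m^{1-\varepsilon})^A$ of the indices $(s,q,x)$ with
$x\in(\Omega')^A$. It follows that the zone meets at least
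$m^{A(1-\varepsilon)}$ clusters.

By (M1), different zones meet different clusters. So in each mode the number of
zones that fail no test is at most
\[
\frac{m^{1/4}K}{m^{A(1-\varepsilon)}}
\le2|S|\,m^{(A+2)\varepsilon-3/4}=2|S|\,m^{-1/4}\le\frac{|S|}2 .
\]
Lemma~\ref{lem:meet} now gives a block that contains the values $0$ and $2d$, a
contradiction. This proves Theorem~\ref{thm:main}.

\medskip
Duplicating a slice does not change $L^*$. By padding, ratios below $2d$ thus
remain NP-hard on instances with $K\le n^\beta$, for every fixed $\beta>0$. In
contrast, for $K=n^{o(1)}$ the algorithm of Theorem~\ref{thm:few} uses
$\exp(n^{o(1)})$ operations. A polynomial number of clusters is therefore
necessary for Theorem~\ref{thm:main}, unless all of NP can be solved in
subexponential time.

\subsection{Few clusters}\label{sec:few}

The algorithm keeps a list of possible clusters for each index. It shortens the
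lists with the next lemma, which separates two unknown boxes along one of the
modes.

\begin{lem}\label{lem:sep}
Given $E\subseteq I_1\times\cdots\times I_d$, one can compute in time
$\exp(O(\log^2n))$ a family of pairs $(t,Z)$, with $Z\subseteq I_t$, that has
the following property. Whenever $B_1\times\cdots\times B_d$ is contained in
$E$ and $C_1\times\cdots\times C_d$ is disjoint from $E$, some pair in the
family satisfies $B_t\subseteq Z$ and $C_t\cap Z=\emptyset$.
\end{lem}

\begin{proof}
We use induction on the order. For order one, output $(1,E)$. Otherwise we
build a tree whose nodes are pairs $(J,D)$ of subsets of
$I_2\times\cdots\times I_d$. The root is
$(I_2\times\cdots\times I_d,\emptyset)$.

A node with $J=\emptyset$ is a leaf. There we output the family that the
induction hypothesis gives for the set $D$ and the modes $2,\ldots,d$. At any
other node, define
\[
N_i=\{j\in J:(i,j)\in E\},\qquad G=\{i\in I_1:|N_i|>|J|/2\}.
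\]
We output $(1,G)$ and create one child for each $i\in I_1$. The child is
$(N_i,D)$ if $i\notin G$, and $(J\setminus N_i,D\cup N_i)$ if $i\in G$. In both
cases $|J|$ is at least halved, so the tree has $n^{O(\log n)}$ nodes. The
trees are nested $d-1$ deep, which gives the time bound.

Let $B=B_2\times\cdots\times B_d$ and $C=C_2\times\cdots\times C_d$. Call a
node good if $B\subseteq J\cup D$ and $C\cap D=\emptyset$. The root is good.
Suppose that at a good inner node the pair $(1,G)$ does not have the required
property. Then there is an index $i\in B_1\setminus G$ or an index
$i\in C_1\cap G$. In the first case $B\cap J\subseteq N_i$, and in the second
$C\cap N_i=\emptyset$. Either way the child for $i$ is good. So we either find
the required pair or reach a good leaf. At such a leaf $B\subseteq D$ and
$C\cap D=\emptyset$, and the induction hypothesis applies.
\end{proof}

\paragraph{The algorithm.}
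We may assume that $K_t\le|I_t|$. Splitting a cluster cannot increase the cost,
so we can fix an optimal clustering with exactly $K_t$ nonempty clusters in
mode $t$, labeled by $[K_t]$. Its blocks are labeled by the tuples
$r\in[K_1]\times\cdots\times[K_d]$. Let $W(r)$ be the smallest entry of block
$r$. Every cell $\mathbf{i}$ of this block satisfies
\begin{equation}\label{eq:window}
W(r)\le X(\mathbf{i})\le W(r)+L^*.
\end{equation}
Each $W(r)$ is an entry of $X$, and $L^*$ is a difference of two entries. The
algorithm tries all $\exp(O(K^d\log n))$ possibilities for $W$ and $L^*$. For
each of them it runs the search below, and in the end it returns the cheapest
clustering found. The time bound holds for every guess. For the ratio it
suffices to consider the right one.

Each index $i\in I_t$ has a list $\Lambda(i)\subseteq[K_t]$, initially equal to
$[K_t]$. For a cell $\mathbf{i}=(i_1,\ldots,i_d)$ we write
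$\Lambda(\mathbf{i})=\Lambda(i_1)\times\cdots\times\Lambda(i_d)$. The lists are
{\em correct} if the list of each index contains the label of its optimal
cluster. They are {\em narrow} if
\begin{equation}\label{eq:narrow}
W(r)-W(r')\le L^*\qquad
\text{for all cells $\mathbf{i}$ and all }r,r'\in\Lambda(\mathbf{i}).
\end{equation}

If the lists are not narrow, pick $\mathbf{i},r,r'$ that violate
(\ref{eq:narrow}). Apply Lemma~\ref{lem:sep} to the set $E$ of cells whose
value is at least $W(r)$. Branch over all resulting pairs $(t,Z)$ with
$r_t\ne r'_t$. In the branch for $(t,Z)$, delete $r_t$ from the lists of the
indices in $I_t\setminus Z$, delete $r'_t$ from the lists of the indices in
$Z$, and repeat.

Before such a step the list $\Lambda(i_t)$ contains both $r_t$ and $r'_t$, and
after it no list of mode $t$ does. The depth of the search is therefore at most
$dK^2$, and it takes $\exp(O(K^2\log^2n))$ operations.

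By (\ref{eq:window}), the optimal block $r$ lies in $E$ and the optimal block
$r'$ is disjoint from $E$. So for some pair $(t,Z)$, the set $Z$ contains the
optimal cluster $r_t$ and avoids the optimal cluster $r'_t$. These clusters are
nonempty, which implies $r_t\ne r'_t$. In the branch for this pair, correct
lists stay correct. Hence some branch ends with lists that are both correct and
narrow.

At the end of each branch the algorithm forms a clustering by giving every
index an arbitrary label from its list. If $d=2$, it first prunes the lists as
described below. A branch with an empty list is discarded. We now bound the
cost for correct and narrow lists.

\paragraph{Ratio $3$ for every order.}
Suppose that a cell $\mathbf{i}$ is assigned to block $r$, and that its optimal
block is $r^*$. Both tuples belong to $\Lambda(\mathbf{i})$. By
(\ref{eq:window}) and (\ref{eq:narrow}),
\[
W(r)-L^*\le W(r^*)\le X(\mathbf{i})\le W(r^*)+L^*\le W(r)+2L^*.
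\]
Hence $L\le3L^*$.

\paragraph{Ratio $2$ for matrices.}
Say that a row label $r$ and a column label $c$ {\em fit} the cell $(i,j)$ if
$W(r,c)\le X(i,j)\le W(r,c)+L^*$. We delete $r$ from the list of a row $i$ if
there is a column $j$ such that $(r,c)$ fits $(i,j)$ for no $c\in\Lambda(j)$.
We prune the lists of the columns in the same way, and repeat until nothing
changes. This takes polynomial time. The lists stay narrow, and by
(\ref{eq:window}) they stay correct.

Let $(i,j)$ and $(i',j')$ be cells assigned to the same block $(r,c)$. Since
$c$ was not deleted from $\Lambda(j)$, there is $r_1\in\Lambda(i)$ such that
$(r_1,c)$ fits $(i,j)$. Since $r$ was not deleted from $\Lambda(i')$, there is
$c_1\in\Lambda(j')$ such that $(r,c_1)$ fits $(i',j')$. Both $(r_1,c)$ and
$(r,c_1)$ belong to $\Lambda(i)\times\Lambda(j')$. Applying (\ref{eq:narrow})
to the cell $(i,j')$ gives
\[
X(i,j)-X(i',j')\le W(r_1,c)+L^*-W(r,c_1)\le2L^*.
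\]
Hence $L\le2L^*$.

\paragraph{Lower bound.}
For $d=2$ the lower bound is the result of \cite{Bulteau16} stated in the
introduction. For $d>3$ it follows from the case $d=3$ by adding modes with a
single index. So let $d=3$. We show that it is NP-hard to distinguish
$L^*\le1$ from $L^*=3$.

Take $A$ from Lemma~\ref{lem:game}. Let $m=2A+2$ and $\Omega=[m]$, and let $F$
consist of all ordered pairs of distinct elements. Now $|T|$ and $|S|$ are
absolute constants. For an ordinary cell with the tests (\ref{eq:tests}), put
$e_t=-1$ if $x^t_{a_t}=v_t$, and $e_t=1$ otherwise. Low cells get the value $0$
and high cells the value $3$. Every other ordinary cell gets the value $1$ if
the majority of $e_1,e_2,e_3$ is $-1$, and the value $2$ otherwise.

This time each mode has one zone for each $s\in S$, consisting of the indices
$(s,q,x)$ for all $q$ and $x$. We add the markers with $\Delta=3$. Each mode
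may use
\[
K=|S|(A+1)m^{A-1}=\tfrac12|S|m^A
\]
clusters, which is an absolute constant.

Suppose that $\varphi$ is satisfiable, and take the maps $\sigma_t$ of
Lemma~\ref{lem:game}(a). Make each marker a cluster by itself. Cluster the
indices $(s,q,x)$ of mode $t$ according to $s$, the number $b=\sigma_t(q)$, and
all coordinates of $x$ other than $x_b$. This gives at most
$|S|Am^{A-1}+|S|\le K$ clusters per mode.

By (M2) it suffices to consider a block of ordinary cells. The $q_t$ may vary
on it, but the tests and the numbers $b_t=\sigma_t(q_t)$ do not. Put $g_t=0$ if
$b_t=a_t$, and $g_t=e_t$ otherwise. Then $g_1,g_2,g_3$ are constant on the
block, and there are three cases.
\begin{itemize}
\item At least two of the $g_t$ equal $1$. Then every cell has at least two
$e_t$ equal to $1$, so the values lie in $\{2,3\}$.
\item At least two of the $g_t$ equal $-1$. In the same way, the values lie in
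$\{0,1\}$.
\item Neither holds. A low or high cell has $e_1=e_2=e_3$, and since it is
active, it has $b_t=a_t$ for at most one $t$. Such a cell would put the block
in one of the first two cases. So the values lie in $\{1,2\}$.
\end{itemize}
Thus $L^*\le1$.

Finally, suppose that $\varphi$ is unsatisfiable and that some clustering has
cost less than $3$. By (M1), at most $K/m^A=|S|/2$ zones of a mode meet $m^A$
or more clusters. Let $s$ be any of the other zones and let $q$ be arbitrary.
Two of the $m^A$ indices $(s,q,x)$ share a cluster. They differ in some
coordinate, so $(s,q)$ fails a test. Lemma~\ref{lem:meet} gives a block that
contains the values $0$ and $3$, a contradiction. This proves
Theorem~\ref{thm:few}.

\section{Conclusions}

Under $L_\infty$-norm, the product of ratios noted in \cite{Puolamaki08} is a
property of the problem itself. Running farthest-first clustering separately on
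each mode gives the best worst-case ratio available in polynomial time, namely
$4$ for matrices and $2d$ in general, unless $\mathrm{P}=\mathrm{NP}$. With few
clusters, treating the modes together does help, and NP-hardness stops at $2$
for matrices and at $3$ for every higher order.

Two questions remain. We do not know whether the ratios of
Theorem~\ref{thm:few} can be reached in polynomial time for every fixed $K$.
Also, our reductions force large errors on only a small fraction of the cells.
They therefore do not decide whether the two factors must multiply under $L_1$-
or $L_2$-norm.

\begin{thebibliography}{99}

\bibitem{Anagnostopoulos12}
A.~Anagnostopoulos, A.~Dasgupta, and R.~Kumar.
A constant-factor approximation algorithm for co-clustering.
{\em Theory of Computing}, 8:597--622, 2012.

\bibitem{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
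{\em Journal of the ACM}, 45:501--555, 1998.

\bibitem{AS98}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: a new characterization of NP.
{\em Journal of the ACM}, 45:70--122, 1998.

\bibitem{Bulteau16}
L.~Bulteau, V.~Froese, S.~Hartung, and R.~Niedermeier.
Co-clustering under the maximum norm.
In {\em Proc.\ ISAAC}, LNCS 8889, pages 298--309, 2014.
Full version: arXiv:1512.05693.

\bibitem{Chor88}
B.~Chor and O.~Goldreich.
Unbiased bits from sources of weak randomness and probabilistic communication
complexity.
{\em SIAM Journal on Computing}, 17:230--261, 1988.

\bibitem{CohenAddad21}
V.~Cohen-Addad, Karthik C.~S., and E.~Lee.
On approximability of clustering problems without candidate centers.
In {\em Proc.\ SODA}, 2021. arXiv:2010.00087.

\bibitem{Feder06}
T.~Feder and P.~Hell.
Full constraint satisfaction problems.
{\em SIAM Journal on Computing}, 36:230--246, 2006.

\bibitem{Feige98}
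U.~Feige and J.~Kilian.
Zero knowledge and the chromatic number.
{\em Journal of Computer and System Sciences}, 57:187--199, 1998.

\bibitem{Gonzalez85}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
{\em Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{Hartigan72}
J.~A. Hartigan.
Direct clustering of a data matrix.
{\em Journal of the American Statistical Association}, 67:123--129, 1972.

\bibitem{Jegelka08}
S.~Jegelka, S.~Sra, and A.~Banerjee.
Approximation algorithms for Bregman co-clustering and tensor clustering.
arXiv:0812.0389, 2008.

\bibitem{Madeira04}
S.~C. Madeira and A.~L. Oliveira.
Biclustering algorithms for biological data analysis: a survey.
{\em IEEE/ACM Transactions on Computational Biology and Bioinformatics},
1:24--45, 2004.

\bibitem{Puolamaki08}
K.~Puolam\"aki, S.~Hanhij\"arvi, and G.~C. Garriga.
An approximation ratio for biclustering.
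{\em Information Processing Letters}, 108:45--49, 2008.

\bibitem{Raz98}
R.~Raz.
A parallel repetition theorem.
{\em SIAM Journal on Computing}, 27:763--803, 1998.

\bibitem{Yannakakis91}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
{\em Journal of Computer and System Sciences}, 43:441--466, 1991.

\bibitem{Zuckerman07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic
number.
{\em Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
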